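# Tight Bounds for Multi-Point Training-Time Attacks against $k$-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who inserts points into the training set of a $k$-Nearest Neighbor ($k$NN) classifier must find influential locations and then divide a budget among them. Vartanian, Rosenbaum and Alfeld showed that, given optimal single-point attacks, a greedy division achieves a $(1-1/e)/\lceil k/2\rceil$ fraction of the optimal score. They asked whether the dependence on $k$ can be removed. We determine, for every $k$, the best fraction achievable in polynomial time. It is the root $\alpha$ of
$$\ln\tfrac1{1-\alpha}+\alpha\left(\tfrac12+\tfrac13+\dots+\tfrac1{\lceil k/2\rceil}\right)=1,$$
which is asymptotic to $1/\ln k$. We give a randomized attack that comes arbitrarily close to this fraction. We prove that exceeding it by any constant is NP-hard in every $\ell_p$ norm with $1\le p<\infty$, even when all single-point attacks are listed in the input. Both results come from a general theorem on coverage with repetition, which gives the exact approximation threshold for all monotone, eventually constant utilities, concave or not.

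## 1 Introduction

Poisoning a $k$NN classifier by inserting training points involves two problems. The first is geometric: find a location from which one point influences many of the attacker's targets. The second is to divide a budget of $b$ points among such locations.

Vartanian, Rosenbaum and Alfeld (2022) proved the first problem NP-hard and gave an exact anytime algorithm for it, called CHOPPA. For the second problem they gave a greedy algorithm. If every call to CHOPPA is optimal, its guarantee is $(1-1/e)/K$, where $K=\lceil k/2\rceil$. Their second open problem asks for a guarantee that is independent of $k$.

For $k=1$, dividing the budget is a maximum coverage problem. For larger $k$, a target may need several inserted points, and it contributes nothing until it has them all. The score is then not submodular, and the existing theory of coverage problems does not apply.

We settle the second problem for every $k$. Let $H_K=1+\frac12+\dots+\frac1K$, and let $\alpha_K\in(0,1)$ be the unique solution of
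$$\ln\frac1{1-\alpha}+(H_K-1)\,\alpha=1. \tag{1}$$
Thus $\alpha_1=1-1/e$ and $\alpha_K\sim1/\ln k$. Our contributions are the following.

1. We prove that it is NP-hard to achieve a fraction $\alpha_K+\varepsilon$ of the optimal score, even on instances where optimal single-point attacks are easy to compute. So unless P = NP, no efficient way of combining single-point attacks has a guarantee independent of $k$.

2. Given the output of CHOPPA, we achieve the fraction $(1-\varepsilon)\alpha_K$ in polynomial time. This reduces the loss from order $k$ to order $\log k$. At $k=25$ the guarantee rises from $0.049$ to $0.297$.

3. We find the approximation threshold of coverage with repetition for every finite family of monotone, eventually constant utilities. The threshold is a *compound Poisson ratio*. For a concave utility it equals the Poisson concavity ratio of Barman, Fawzi and Fermé (2021).

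Section 2 defines the model and states the main theorems. Section 3 proves hardness, and Section 4 presents the attack. Section 5 evaluates the compound Poisson ratio for $k$NN, which gives (1). Section 6 covers related work, and Section 7 lists open problems. Four supporting proofs appear in the appendix.

## 2 Problem Setup

We use the model of Vartanian et al. (2022), with an explicit rule for ties.

### 2.1 Learner Model

The training set $\mathcal D$ is a multiset of at least $k$ labeled points in $\mathbb R^d$. The learner gives a query the plurality label of its $k$ nearest training points in the $\ell_p$ norm. Ties in distance are broken by a fixed order in which the original points precede inserted ones. Tied votes go to the attacker's label $y^+$. Tied votes cannot occur when $k$ is odd and there are two labels.

### 2.2 Threat Model

The attacker knows $\mathcal D$, $k$ and $p$, and has a multiset of $n$ *targets* in $\mathbb R^d$. An *attack* inserts a multiset $\Delta$ of at most $b$ points, all labeled $y^+$. Its *score* is the number of targets then classified as $y^+$. We write $\mathrm{OPT}$ for the largest possible score. A *stack* of size $j$ consists of $j$ points inserted at one location.

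### 2.3 Geometric View

Vartanian et al. associate with each target an *influencing region* and a *cost*. These describe the effect of every attack.

**Lemma 1.** *A target classified as $y^+$ remains so under every attack. For every other target $i$ there are an open ball $B_i$ centered at it and a cost $c_i\in\{1,\dots,K\}$ with the following property: $\Delta$ flips $i$ to $y^+$ if and only if at least $c_i$ points of $\Delta$ lie in $B_i$.*

*Proof.* If $j$ of the $k$ nearest neighbors are inserted points, the rest are the $k-j$ nearest original points. Increasing $j$ replaces one vote by a vote for $y^+$, so it cannot make $y^+$ lose. The label $y^+$ wins when $j=K$. Let $c_i$ be the least winning $j$. We have $j\ge c_i$ exactly when at least $c_i$ inserted points are strictly closer than the $(k-c_i+1)$-th nearest original point. ∎

We discard targets that are already classified as $y^+$, since restoring them can only improve an approximation ratio. We also discard targets that cannot be flipped, namely those with $B_i=\emptyset$ or $c_i>b$. We may then assume $\mathrm{OPT}\ge1$ and $b\le nK$.

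An instance is *listed* if the input includes a finite set $X\subset\mathbb R^d$, together with its incidences to the balls, such that for every $x\in\mathbb R^d$ some point of $X$ lies in all the balls that contain $x$. A complete run of CHOPPA produces such a list, because it finds a point in every nonempty intersection of influencing regions. On a listed instance, an optimal single-point attack is found by scanning $X$. Only the division of the budget remains.

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) There is a randomized polynomial-time algorithm for listed instances whose expected score is at least $(1-\varepsilon)\alpha_K\,\mathrm{OPT}$. Here $k$ may be part of the input.*

*(b) For every fixed $k\ge1$ and $p\in[1,\infty)$, it is NP-hard to approximate $\mathrm{OPT}$ on listed instances within a factor $\alpha_K+\varepsilon$. This holds even with two labels and with every point of $\mathbb R^d$ lying in a bounded number of influencing regions.*

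Section 4.2 replaces the list in (a) by calls to an approximate single-point attack.

### 2.4 Coverage View

Fix $K\ge1$. Let $\Phi$ be a finite family of nonzero, nondecreasing functions $\varphi:\mathbb Z_{\ge0}\to\mathbb Q\cap[0,1]$ that satisfy $\varphi(0)=0$ and are constant from $K$ on.

An instance of *$\Phi$-coverage* consists of a finite set $X$ of locations, a budget $b$, and $n$ targets. Target $i$ has a set $S_i\subseteq X$ and a utility $\varphi_i\in\Phi$. The goal is to choose $z\in\mathbb Z_{\ge0}^X$ with $z(X)\le b$ so as to maximize
$$\mathrm{val}(z)=\sum_i\varphi_i\big(z(S_i)\big),\qquad\text{where } z(S)=\sum_{s\in S}z_s .$$
Let $\Phi_K$ be the family of threshold functions $j\mapsto\mathbf 1[j\ge c]$ for $c=1,\dots,K$. By Lemma 1, a listed instance is an instance of $\Phi_K$-coverage with $S_i=X\cap B_i$.

For $\nu\in\mathbb R_{\ge0}^K$, let $\mathrm{CP}(\nu)=\sum_j j\cdot\mathrm{Poi}(\nu_j)$, where the Poisson variables are independent. We say that this compound Poisson variable has *jumps* of size $j$ at rate $\nu_j$. A *stack profile* is an element of
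$$\mathcal N=\Big\{\nu\in\mathbb R_{\ge0}^K:\ \sum_j j\nu_j\le1\Big\}.$$
One should read $\nu_j$ as the number of stacks of size $j$ bought per unit of budget.

Let $\hat\varphi$ be the least concave majorant of $\varphi$ on $[0,\infty)$. The *compound Poisson ratio* of $\Phi$ is
$$\alpha(\Phi)=\sup_{P}\ \inf_{\varphi\in\Phi,\ m>0}\ \frac{\mathbb E_{\nu\sim P}\,\mathbb E\,\varphi(\mathrm{CP}(m\nu))}{\hat\varphi(m)}, \tag{2}$$
where $P$ ranges over finitely supported distributions on $\mathcal N$.

**Theorem 2.** *For every $\Phi$ and $\varepsilon>0$, $\Phi$-coverage has a randomized polynomial-time $(\alpha(\Phi)-\varepsilon)$-approximation. It is NP-hard to approximate within $\alpha(\Phi)+\varepsilon$.*

**Theorem 3.** *We have $\alpha(\Phi_K)=\alpha_K$. The supremum in (2) is attained by the single profile $\nu^*$ whose tails $T_j=\sum_{i\ge j}\nu^*_i$ are*
$$T_1=\ln\frac1{1-\alpha_K},\qquad T_j=\frac{\alpha_K}{j}\quad(2\le j\le K).$$

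## 3 Proof of Hardness

We build instances that contain targets of several types. In the YES case, one solution serves all types optimally. In the NO case, every solution behaves like randomly scattered stacks, and *all types see the same stack profile*. The attacker must therefore compromise between the types, and (2) measures the best compromise.

### 3.1 Hardness of Coverage

We need two lemmas, both proved in the appendix. The first is the minimax theorem for (2), and it supplies the types.

**Lemma 2.** *For every $\varepsilon>0$ there are finitely many types $t$, each with a utility $\varphi_t\in\Phi$ and a rational $m_t\in(0,K]$, and there are rational probabilities $\omega_t$, such that*
$$\sum_t\omega_t\,\mathbb E\,\varphi_t(\mathrm{CP}(m_t\nu))\le(\alpha(\Phi)+\varepsilon)\sum_t\omega_t\,\hat\varphi_t(m_t)\qquad\text{for all }\nu\in\mathcal N .$$

A *label cover* instance is a bipartite multigraph $(U,W,E)$ without isolated vertices, in which all vertices of $U$ have the same degree. Each vertex has a label set, and each edge $e=(u,w)$ has a map $\pi_e:\Sigma_u\to\Sigma_w$ between the label sets of its ends. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(w)$. The *value* is the largest fraction of edges satisfied by one labeling.

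**Lemma 3.** *For every $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$ on label cover instances with the following properties. Degrees and label set sizes are bounded in terms of $\delta$. Moreover, for a uniformly random edge $(u,w)$,*
$$\operatorname{Var}\big(\mathbb E[g(u)\mid w]\big)\le\delta\operatorname{Var}\big(g(u)\big)\qquad\text{for all }g:U\to\mathbb R. \tag{3}$$

Property (3) stops a solution from concentrating its budget around a small part of $W$. For concave utilities, Jensen's inequality shows that such concentration is useless. For thresholds it could serve all types at once.

The next proposition contains the hardness half of Theorem 2. Its additional guarantees are used in Section 3.2.

**Proposition 4.** *For every $\Phi$ and $\varepsilon>0$ there are constants $v,\eta>0$ and an integer $f\ge2$ such that it is NP-hard to distinguish between the following cases.*

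- *YES: some $z$ with $z(X)\le b$ has $\mathrm{val}(z)\ge vn$.*
- *NO: every $z$ with $z(X)\le(1+\eta)b$ has $\mathrm{val}(z)\le(\alpha(\Phi)+\varepsilon)vn$.*

*This holds on instances in which $|S_i|\le f$, each location belongs to at most $f$ targets, and $b\le n$. The budget $b$ may be assumed to exceed any given constant.*

*Proof.* **Parameters.** Apply Lemma 2 with $\varepsilon/2$, and put $V=\sum_t\omega_t\hat\varphi_t(m_t)>0$. Choose a rational $\eta\in(0,\frac12]$ so small that $v=V-\eta$ satisfies
$$(\alpha(\Phi)+\varepsilon/2)V+6K\eta\le(\alpha(\Phi)+\varepsilon)v. \tag{4}$$
Choose an integer $Q\ge4K/\eta$ such that each $q_t=m_tQ$ is an integer and is at least $K$. Note that $q_t\le KQ$. Put
$$L=\lceil 2KQ/\eta\rceil,\qquad \delta=\eta^3/(KQL)^2 .$$
Take an instance from Lemma 3. Instances of bounded size can be solved directly, so we may assume that $|U|$ exceeds any given constant. In particular, $|U|\ge1/\delta$.

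On $[0,K]$, the function $\hat\varphi_t$ is the upper convex hull of the points $(j,\varphi_t(j))$ with $0\le j\le K$. So there is a random variable $M_t\in\{0,\dots,K\}$, with rational probabilities, such that
$$\mathbb EM_t=m_t,\qquad \mathbb E\,\varphi_t(M_t)=\hat\varphi_t(m_t).$$

**Construction.** The locations are the pairs $(u,a)$ with $u\in U$ and $a\in\Sigma_u$. The budget is $b=|U|$. A random target is generated as follows.

1. Choose a type $t$ with probability $\omega_t$, and write $q=q_t$.
2. Independently, let $w$ be the $W$-end of a uniformly random edge. Choose edges $e_j=(u_j,w)$ for $j\in[q]$, independently and uniformly among the edges at $w$.
3. For each $\gamma\in\Sigma_w$ independently, draw a copy of $M_t$, and let $J_\gamma$ be a uniformly random subset of $[q]$ of that size.
4. Give the target the utility $\varphi_t$ and the set
$$S=\{(u_j,a):\ j\in[q],\ a\in\Sigma_{u_j},\ j\in J_{\pi_{e_j}(a)}\}.$$

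For every type and all $j$ and $\gamma$,
$$\Pr[j\in J_\gamma]=m_t/q_t=1/Q. \tag{5}$$

The probability of each outcome, multiplied by $|E|$, lies in a fixed finite set of rationals. We clear denominators and include each outcome as a target with the resulting bounded multiplicity. Then $n\ge|E|\ge b$, and
$$\mathrm{val}(z)/n=\mathbb E\,\varphi_t(z(S)).$$
Each $S$ has bounded size. The location $(u,a)$ appears only in outcomes where $w$ is adjacent to $u$. This gives the constant $f$.

**YES case.** Let $\sigma$ satisfy every edge, and place one unit on each location $(u,\sigma(u))$. If $u_1,\dots,u_q$ are distinct, then $z(S)=|J_{\sigma(w)}|$, and $|J_{\sigma(w)}|$ has the law of $M_t$.

Apply (3) to the indicator of each vertex of $U$ and sum the results. This gives
$$\Pr[u_1=u_2]=\sum_u\mathbb E\big[\Pr[u\mid w]^2\big]\le\frac1{|U|}+\delta\le2\delta .$$
So the $u_j$ are distinct except with probability at most $(KQ)^2\delta\le\eta$. Hence $\mathrm{val}(z)\ge(V-\eta)n=vn$.

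**NO case.** Let $z(X)\le(1+\eta)|U|$. The *load* of $u$ is $\sum_a z_{(u,a)}$. We proceed in four steps.

*Step 1: remove heavy vertices.* Obtain $z'$ from $z$ by deleting all units at vertices of load greater than $L$. Each $u_j$ is uniform in $U$. By Markov's inequality, $z(S)\ne z'(S)$ with probability at most $2KQ/L\le\eta$.

For an edge $e=(u,w)$ and a label $\gamma\in\Sigma_w$, define
$$z_e(\gamma)=\sum_{a:\,\pi_e(a)=\gamma}z'_{(u,a)} .$$
Then
$$z'(S)\le\sum_{j=1}^q\ \sum_{\gamma\in\Sigma_w} z_{e_j}(\gamma)\,\mathbf 1[j\in J_\gamma]. \tag{6}$$

*Step 2: make the terms independent.* Say that edges $e,e'$ at $w$ *clash* if the supports of $z_e$ and $z_{e'}$ intersect. Consider the following random labeling. Each $u$ takes a uniform label from the support of $z'_{(u,\cdot)}$. Each $w$ picks a uniform incident edge $e'$ and takes a uniform label from the support of $z_{e'}$. Where a support is empty, any label is used.

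All these supports have size at most $L$. So the labeling satisfies, in expectation, at least a fraction $\Pr[e_1,e_2\text{ clash}]/L^2$ of the edges. This fraction is at most $\delta$. Hence some pair among $e_1,\dots,e_q$ clashes with probability at most $(KQL)^2\delta\le\eta$.

If no pair clashes, each $\gamma$ has a nonzero coefficient in (6) for at most one $j$. The indicators that matter are then independent, and by (5) each has mean $1/Q$. Define
$$Y_j=\sum_\gamma z_{e_j}(\gamma)\,\xi_{j,\gamma},$$
where the $\xi_{j,\gamma}$ are fresh independent Bernoulli$(1/Q)$ variables. For every clash-free choice of edges, the right side of (6) has the same conditional law as $\sum_jY_j$. Therefore
$$\mathrm{val}(z)/n\le\mathbb E\,\varphi_t(Y_1+\dots+Y_{q_t})+2\eta. \tag{7}$$
The expectation in (7) is over all choices of edges, with no conditioning on clashes. Given $w$ and $t$, the $Y_j$ are independent and identically distributed, and their law does not depend on $t$.

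*Step 3: bound the budget seen from $w$.* Let $g(u)\in[0,L]$ be the load of $u$ under $z'$, and put $\bar g(w)=\mathbb E[g(u)\mid w]$. Then $\mathbb E[Y_1\mid w]=\bar g(w)/Q$. The variable $\bar g(w)$ has mean at most $1+\eta$, and by (3) its variance is at most $\delta L^2$. By Chebyshev's inequality, $\bar g(w)\le1+2\eta$ except with probability at most $\delta L^2/\eta^2\le\eta$.

*Step 4: read off a stack profile.* Fix $w$ with $\bar g(w)\le1+2\eta$, and put
$$\nu_i=Q\cdot\Pr[\min(Y_1,K)=i\mid w]\qquad(1\le i\le K).$$
Then $\sum_i i\nu_i\le1+2\eta$, so $\tilde\nu=\nu/(1+2\eta)$ lies in $\mathcal N$.

Capping each $Y_j$ at $K$ does not change $\varphi_t(\sum_jY_j)$. The number of nonzero terms is binomial, with $q_t$ trials and success probability at most $2/Q$. By Le Cam's (1960) inequality, $\mathrm{Bin}(q,r)$ and $\mathrm{Poi}(qr)$ are within total variation distance $qr^2$. So the capped sum is within distance $4K/Q\le\eta$ of $\mathrm{CP}(m_t\nu)$.

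In turn, $\mathrm{CP}(m_t\nu)$ equals $\mathrm{CP}(m_t\tilde\nu)$ plus independent jumps of total rate at most $2K\eta$. The profile $\tilde\nu$ is the same for all $t$, and $t$ is independent of $w$. Lemma 2 therefore gives
$$\mathbb E\big[\varphi_t(Y_1+\dots+Y_{q_t})\mid w\big]\le(\alpha(\Phi)+\varepsilon/2)V+(2K+1)\eta .$$
Together with (7) and Step 3, the total error is at most $(2K+4)\eta\le6K\eta$. Now apply (4). ∎

### 3.2 Realizing the Instances with $k$NN

A geometric attacker is not restricted to the intended locations. We make many copies of each location, so that every point of $\mathbb R^d$ is either no better than an intended location or nearly useless.

*Proof of Theorem 1(b).* Take an instance from Proposition 4 for $\Phi_K$, and let $c_i$ be the threshold of target $i$. Put $F=2f$ and $\tau=1/(2pF)$. Fix a rational $\theta\in(0,\tau/2]$ and a large integer constant $N$.

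**Targets.** Create a *shared* coordinate $(s,r)$ for each $s\in X$ and $r\in[N]$. For each target $i$, with $S_i=\{s_1,\dots,s_h\}$, and each $(r_1,\dots,r_f)\in[N]^f$, form a set $A$ of $F$ coordinates. It consists of $(s_1,r_1),\dots,(s_h,r_h)$ and $F-h\ge f$ new *private* coordinates. Place a $k$NN target at the indicator vector $\mathbf 1_A$. The budget is $Nb$.

**Training set.** For each such $A$, add the following $k$ points:

- $K-c_i$ points labeled $y^+$ at $\mathbf 1_A$;
- $k-K$ points labeled $y^-$ at $\mathbf 1_A$;
- $c_i$ points labeled $y^-$ at $\mathbf 1_A+(1,\dots,1,\theta)$, where the added vector occupies $F$ further new coordinates.

Any two of the sets $A$ differ in at least $F$ coordinates. So all other training points are at distance at least $F^{1/p}$ from $\mathbf 1_A$, and these $k$ points are its nearest neighbors. The label $y^+$ wins exactly when it has at least $K$ votes. The target therefore has cost $c_i$ and influencing region
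$$B_A=\{x:\ \|x-\mathbf 1_A\|_p^p<F-1+\theta^p\}.$$
In particular, $B_A$ contains the basis vector of every coordinate in $A$. The next lemma is proved in the appendix.

**Lemma 5.** *There is a constant $C=C(p,F)\ge1$ such that for every $x\in\mathbb R^d$ one of the following holds for the sets $A$ with $x\in B_A$:*

*(i) they all contain a common coordinate;*

*(ii) there is a set $I$ of at most $C$ coordinates such that each of them contains two coordinates of $I$.*

A shared coordinate lies in at most $fN^{f-1}$ sets $A$, and a private coordinate lies in one. Two distinct coordinates lie together in at most $fN^{f-2}$ sets. So a point of type (ii) lies in at most $C^2fN^{f-2}$ balls, and every point lies in a bounded number of balls.

**The list.** It suffices to examine families of boundedly many balls. Up to renaming coordinates, these families have finitely many patterns. The balls are open, so an intersecting family has a rational common point, which can be taken to vanish outside the union of its sets $A$. A fixed finite table of such points yields the list in polynomial time.

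**YES case.** Insert $z_s$ points at the basis vector of $(s,r)$, for all $s$ and $r$. This uses at most $Nb$ points and scores at least $N^fvn$.

**NO case.** Consider any attack. Delete each of its points that lies in at most $C^2fN^{f-2}$ balls. This lowers the score by at most $C^2fbN^{f-1}$.

Each remaining point is of type (i), with a shared common coordinate. Moving it to the basis vector of that coordinate does not lower the score. Let $z_{s,r}$ be the number of points now at $(s,r)$, capped at $K$.

Choose $r_s\in[N]$ uniformly and independently for each $s\in X$, and put $Z_s=z_{s,r_s}$. By construction, the modified attack has score $N^f\,\mathbb E\,\mathrm{val}(Z)$. The total $Z(X)$ has mean at most $b$ and variance at most $Kb$. So it exceeds $(1+\eta)b$ with probability at most $K/(\eta^2b)$. By Proposition 4 and Theorem 3, the original score is at most
$$N^fn\left((\alpha_K+\varepsilon)v+\frac K{\eta^2b}+\frac{C^2f}N\right).$$
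For large $N$ and $b$, this is at most $(\alpha_K+2\varepsilon)N^fvn$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 4 Proposed Methods

The greedy attack of Vartanian et al. does lose a factor of order $K$. To see this, take $b=K$, one group of $g+1$ identical targets of cost $K$, and $K$ groups of $g$ identical targets of cost $1$, with all groups far apart. Greedy scores $g+1$, whereas $Kg$ is achievable.

Our attack makes two separate decisions. A linear program decides where the budget goes, and a fixed profile decides how it is bundled into stacks.

### 4.1 Constructing a Full Attack

First solve
$$\max\Big\{\sum_i\hat\varphi_i(z(S_i)):\ z\in\mathbb R_{\ge0}^X,\ z(X)=b\Big\}. \tag{8}$$
This is a linear program, because each $\hat\varphi_i$ is concave and piecewise linear. Its value is at least $\mathrm{OPT}$. Then round the solution as follows.

> **Algorithm 1.** *Input:* a feasible point $z$ of (8), a profile $\nu\in\mathcal N$, and $\varepsilon\in(0,1)$.
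>
> 1. For each location $s$ and each $j\le K$, independently create $\mathrm{Poi}((1-\varepsilon)z_s\nu_j)$ stacks of size $j$ at $s$.
> 2. Insert the stacks in any order. Stop just before the first one that would exceed the budget.

The sampling can be done in polynomial time with exponentially small error, which we absorb into $\varepsilon$.

**Lemma 6.** *If $b\ge4K/\varepsilon^3$, then the expected utility of target $i$ under Algorithm 1 is at least*
$$(1-\varepsilon)\,\mathbb E\,\varphi_i\big(\mathrm{CP}((1-\varepsilon)z(S_i)\nu)\big).$$

*Proof.* Let $Z_{\rm in}$ and $Z_{\rm out}$ be the numbers of points created inside and outside $S_i$. They are independent, and $Z_{\rm in}$ has the law of $\mathrm{CP}((1-\varepsilon)z(S_i)\nu)$.

The variable $Z_{\rm out}$ has mean at most $(1-\varepsilon)b$ and variance at most $b\sum_jj^2\nu_j\le Kb$. Since $2K\le\varepsilon b/2$, Chebyshev's inequality gives
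$$\Pr[Z_{\rm out}>b-2K]\le\frac{4K}{\varepsilon^2b}\le\varepsilon .$$
Suppose $Z_{\rm out}\le b-2K$. If the algorithm stops early, it has inserted more than $b-K$ points, so more than $K$ of them lie in $S_i$. Otherwise it inserts every stack. In both cases target $i$ receives utility $\varphi_i(Z_{\rm in})$. ∎

*Proof of Theorem 2.* Hardness is Proposition 4. For the algorithm, fix a distribution $P$ that comes within $\varepsilon$ of the supremum in (2).

If $b<4K/\varepsilon^3$, try all solutions. Otherwise solve (8), draw $\nu\sim P$, and run Algorithm 1. Concavity gives $\hat\varphi((1-\varepsilon)m)\ge(1-\varepsilon)\hat\varphi(m)$. By Lemma 6, the expected value is at least $(1-\varepsilon)^2(\alpha(\Phi)-\varepsilon)\,\mathrm{OPT}$. Rescale $\varepsilon$. ∎

When $k$ is part of the input, trying all solutions for $b<4K/\varepsilon^3$ is too slow. One more case handles this.

*Proof of Theorem 1(a).* Let $z$ solve (8), and put $y_i=\min(1,z(S_i)/c_i)$. Then $\sum_iy_i\ge\mathrm{OPT}$. By (1), $\alpha_K$ decreases to $0$ as $K$ grows.

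*Case 1: $b\ge4K/\varepsilon^3$.* Run Algorithm 1 with the profile $\nu^*$ of Theorem 3. By Lemma 6, target $i$ flips with probability at least $(1-\varepsilon)^2\alpha_Ky_i$.

*Case 2: $b<4K/\varepsilon^3$ and $\alpha_K\le\varepsilon^4/4$.* Let $K_0=\lfloor\varepsilon^3b/4\rfloor$, so that $K_0<K$. With probability $1-\varepsilon$, proceed as in Case 1 with $K_0$ in place of $K$, doing nothing if $K_0=0$. With probability $\varepsilon$, put all $b$ points at one location drawn from the distribution $z/b$.

A target with $c_i\le K_0$ flips with probability at least $(1-\varepsilon)^3\alpha_{K_0}y_i\ge(1-\varepsilon)^3\alpha_Ky_i$. A target with $K_0<c_i\le b$ flips with probability at least
$$\varepsilon\,\frac{z(S_i)}b\ \ge\ \varepsilon\,\frac{c_i}b\,y_i\ \ge\ \frac{\varepsilon^4}4\,y_i\ \ge\ \alpha_Ky_i .$$

*Case 3: neither case applies.* Then $K$ and $b$ are both bounded in terms of $\varepsilon$, and we try all attacks supported on $X$.

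In each case the expected score is at least $(1-\varepsilon)^3\alpha_K\,\mathrm{OPT}$. Rescale $\varepsilon$. ∎

### 4.2 Using an Approximate One-Point Attack

The list $X$ may be exponentially long, but Cases 1 and 2 need only a good fractional solution. A *$\beta$-approximate one-point attack* takes nonnegative weights on the targets. It returns a point such that the balls containing it have at least $\beta$ times the largest possible total weight. Weights can be simulated, up to a factor $1-\varepsilon$, by repeating targets.

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $k_0$ such that the following holds whenever $\max(k,b)\ge k_0$. Given a $\beta$-approximate one-point attack, and no list, one can achieve expected score at least $(1-\varepsilon)\beta\alpha_K\,\mathrm{OPT}$. The running time and the number of calls are polynomial in the input size and $1/\beta$.*

The corresponding guarantee of Vartanian et al. is $(1-e^{-\beta})/K$. The proof is in the appendix.

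## 5 Evaluating the Ratio

Table 1 compares $\alpha_K$ with the earlier guarantee.

| $k$ | 1 | 3 | 5 | 9 | 25 | 99 |
|---|---|---|---|---|---|---|
| $(1-1/e)/K$ | 0.632 | 0.316 | 0.211 | 0.126 | 0.049 | 0.013 |
| $\alpha_K$ | 0.632 | 0.522 | 0.460 | 0.392 | 0.297 | 0.216 |

**Table 1: The greedy guarantee and the exact threshold.**

Write $h(x)=\ln\frac1{1-x}$. Since $x\le h(x)\le1.6x$ on $[0,1-1/e]$, equation (1) gives
$$\frac1{H_K+0.6}\le\alpha_K\le\frac1{H_K}.$$

The logarithmic loss is caused by targets having different costs. If all targets have the same cost $c$, the profile with $\nu_c=1/c$ achieves $1-1/e$ in (2), for every $k$.

We now prove Theorem 3. Write $\alpha=\alpha_K$. The threshold at $c$ has concave majorant $\min(1,m/c)$. A profile with tails $T_j$ satisfies $\sum_jj\nu_j=\sum_jT_j$. The tails of $\nu^*$ are decreasing and sum to $1$ by (1), so $\nu^*\in\mathcal N$.

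### 5.1 No Profile Does Better

Fix a small $\mu>0$. Give weight $1/(1-\alpha)$ to the threshold $1$ at $m=1$. For $2\le c\le K$, give weight $1/(\mu c)$ to the threshold $c$ at $m=\mu c$. The weighted sum of the denominators in (2) is
$$D=\frac1{1-\alpha}+H_K-1 .$$

Let $\nu\in\mathcal N$ have tails $T_j$. To reach $c$, the variable $\mathrm{CP}(\mu c\nu)$ needs either one jump of size at least $c$ or at least two jumps. Hence
$$\Pr[\mathrm{CP}(\mu c\nu)\ge c]\le\mu cT_c+(\mu c)^2/2 .$$
Since $\sum_{c\ge2}T_c\le1-T_1$, the weighted sum of the numerators is at most
$$\frac{1-e^{-T_1}}{1-\alpha}+1-T_1+\mu K^2 .$$
This concave function of $T_1$ is largest at $T_1=h(\alpha)$. By (1), its value there is $\alpha D+\mu K^2$. The bound survives averaging over $\nu\sim P$, so for every $P$ one of the chosen ratios is at most $\alpha+\mu K^2/D$. Letting $\mu\to0$ gives $\alpha(\Phi_K)\le\alpha$.

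### 5.2 The Profile $\nu^*$ Achieves $\alpha_K$

The probability $\Pr[\mathrm{CP}(m\nu^*)\ge c]$ increases with $m$. So it suffices to show that
$$\Pr[\mathrm{CP}(\mu c\nu^*)\ge c]\ge\alpha\mu\qquad(1\le c\le K,\ \ 0<\mu\le1).$$

Put $x=\alpha\mu$. For $2\le j\le c$, jumps of size at least $j$ occur at rate $cx/j$. The total jump rate is $c\mu h(\alpha)$, which is at least $c\,h(x)$ because $h$ is convex and $h(0)=0$.

Cap all jumps at $c$, and discard the excess rate of unit jumps. We obtain a stochastically smaller compound Poisson variable $Y$ whose jumps of size at least $j$ have rate
$$\Lambda_1=c\,h(x),\qquad\Lambda_j=cx/j\quad(2\le j\le c).$$
Let $G(x)=\Pr[Y<c]$. We must show that $G(x)\le1-x$ for $0\le x\le\alpha$.

*The case $c=1$.* Here $G(x)=e^{-h(x)}=1-x$.

*The case $c=2$.* Unit jumps have rate $2h(x)-x$, so
$$G(x)=(1-x)^2\big(1+2h(x)-x\big)=(1-x)^2\Big(1+x+\sum_{i\ge2}\frac{2x^i}i\Big)\le(1-x)^2\sum_{i\ge0}x^i=1-x .$$

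*The case $c\ge3$.* Let $\lambda_j$ be the rate of jumps of size exactly $j$, and let $a_i=\Pr[Y=i]$. We have $\partial G/\partial\lambda_j=-\Pr[c-j\le Y<c]$. Define $\psi(i)=1/(c-i)$ for $i<c$, and $\psi(i)=0$ otherwise. Using $\Lambda_j'=c/j$ for $j\ge2$ and $\Lambda_1'=c+cx/(1-x)$, we get
$$-G'(x)=\sum_{i<c}a_i\Lambda'_{c-i}=G(x)+\mathbb E[Y\psi(Y)]+\frac{cx}{1-x}\,a_{c-1}. \tag{9}$$

A variable $Z\sim\mathrm{Poi}(\lambda)$ satisfies $\mathbb E[Z\,g(Z)]=\lambda\,\mathbb E\,g(Z+1)$ for bounded $g$. Applying this to each jump size gives
$$\mathbb E[Y\psi(Y)]=\sum_jj\lambda_j\,\mathbb E\,\psi(Y+j).$$
For $j<c$ we have $j\lambda_j=j(\Lambda_j-\Lambda_{j+1})\ge cx/(j+1)$. Therefore
$$\mathbb E[Y\psi(Y)]\ge x\sum_{i\le c-2}a_i\cdot c\,s(c-i),\qquad\text{where } s(r)=\sum_{j=1}^{r-1}\frac1{(j+1)(r-j)} .$$

We claim that $c\,s(r)\ge3/2$ for $2\le r\le c$. For $r=2$ we have $c\,s(2)=c/2\ge3/2$. For $r\ge3$, the inequality $(j+1)(r-j)\le(r+1)^2/4$ gives
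$$c\,s(r)\ge\frac{4r(r-1)}{(r+1)^2}\ge\frac32 .$$
The last term of (9) is at least $\frac32x\,a_{c-1}$. So $-G'(x)\ge(1+\frac32x)\,G(x)$. Since $G(0)=1$,
$$G(x)\le\exp\big(-x-\tfrac34x^2\big).$$

It remains to check that $h(x)\le x+\frac34x^2$. We use $0.634<h(0.47)<0.635$. First, $h(0.47)+\frac56\cdot0.47>1$, so $x\le\alpha_K\le\alpha_3<0.47$. Second, $(h(x)-x)/x^2$ is increasing, and at $0.47$ it is less than $0.165/0.2209<3/4$. This completes the proof of Theorem 3. ∎

## 6 Related Work

The attack model, influencing regions, costs and the use of repeated points are due to Vartanian et al. (2022). Their guarantee builds on the greedy analysis of Hochbaum and Pathria (1998), and we know of no later improvement in its dependence on $k$. Jia et al. (2022) certify the robustness of nearest neighbor classifiers to poisoning. Centurion et al. (2023) give approximation algorithms for an attacker who flips labels rather than inserting points.

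The one-point problem is closely related to finding a densest ball. Hardness results for that problem were proved by Ben-David, Eiron and Simon (2000) and, under the small-set expansion hypothesis, by Gao et al. (2025). Theorem 1(b) identifies a separate obstacle, since the one-point problem is easy on our instances.

Feige (1998) proved that $1-1/e$ is the threshold for maximum coverage, which is the case $\Phi=\Phi_1$ of Theorem 2. Thresholds for concave utilities were found by Barman et al. (2022) and Dudycz et al. (2020), and in general form by Barman, Fawzi and Fermé (2021), whose work is the closest to ours. They do not allow repeated locations, and they also treat unbounded sublinear utilities. For concave $\varphi$, Jensen's inequality shows that unit stacks are optimal in (2), and we recover their ratio $\inf_m\mathbb E\,\varphi(\mathrm{Poi}(m))/\hat\varphi(m)$. Repetition is essential to our extension: without it, the threshold at $2$ already expresses the densest $k$-subgraph problem. Shi et al. (2018) study a minimization version of threshold coverage without repetition. Bhore, Chan and Manurangsi (2026) study geometric maximum coverage in which each element needs to be covered once.

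Several of our tools are borrowed. The random sets $J_\gamma$ are a form of Feige's partition systems, as generalized by Barman, Fawzi and Fermé. Adding trivial constraints to obtain mixing goes back to Feige and Kilian (2000), and Dinur (2007) does so with expanders. Tails proportional to $1/j$ are familiar from logarithmic bounds in pricing (Guruswami et al., 2005). The associated compound Poisson law is a variant of the Luria–Delbrück distribution (Lea and Coulson, 1949). The new step in the reduction is to combine mixing with the common marginal (5), which forces one stack profile on all types of targets.

## 7 Conclusions

Given the single-point attacks, the polynomial-time approximation threshold for a budgeted attack on $k$NN is exactly $\alpha_{\lceil k/2\rceil}$. Increasing $k$ therefore makes it provably harder for an attacker to approach the optimal score, but only by a logarithmic factor. The same analysis gives the threshold of every coverage problem with repetition whose utilities come from a finite family of monotone, eventually constant functions.

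Three questions remain.

1. Our lower bound treats each fixed $k$. Does a loss of order $\log k$ remain necessary when $k$ is a fixed power of the number of targets?
2. What is the threshold if the learner removes duplicate and nearly duplicate training points, so that stacks are unavailable?
3. Is there an analogue of (2) for an attacker who inserts points with several different labels?

## Appendix A: Additional Proofs

### Proof of Lemma 2

Put $\rho(\nu,\varphi,m)=\mathbb E\,\varphi(\mathrm{CP}(m\nu))/\hat\varphi(m)$. For $m\ge K$ the denominator is constant and the numerator is nondecreasing. So the infimum in (2) may be restricted to $m\le K$.

For $m\le1$ we have $\hat\varphi(m)=m\hat\varphi(1)$, with $\hat\varphi(1)>0$. The numerator is $m\sum_j\nu_j\varphi(j)+O(m^2)$, uniformly in $\nu$. Hence $\rho$ extends continuously to the compact set $\mathcal N\times\Phi\times[0,K]$.

Choose a finite net in $\mathcal N$ and a finite net of positive rationals in $[0,K]$. Take them so fine that moving either argument to its net changes $\rho$ by at most $\varepsilon/3$. Consider the finite zero-sum game with payoff $\rho$, in which the maximizer picks $\nu$ and the minimizer picks $(\varphi,m)$ from these nets. By (2), its value is at most $\alpha(\Phi)+\varepsilon/3$.

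Take an optimal mixed strategy of the minimizer, given by von Neumann's minimax theorem, and perturb it slightly to rational probabilities $\kappa_t$. Then
$$\sum_t\kappa_t\,\rho(\nu,\varphi_t,m_t)\le\alpha(\Phi)+\varepsilon\qquad\text{for all }\nu\in\mathcal N .$$
Let $\omega_t$ be proportional to $\kappa_t/\hat\varphi_t(m_t)$. ∎

### Proof of Lemma 3

We use three known results.

- For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs in five clauses (Feige, 1998).
- For every $\zeta>0$ and every sufficiently large vertex set, one can construct in polynomial time a regular graph of degree $O_\zeta(1)$ whose normalized adjacency operator has norm at most $\zeta$ on mean-zero functions (see Alon, 2021).
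- If a two-prover game has value at most $1-\gamma$, then its $r$-fold parallel repetition has value at most $2^{-\Omega(r)}$. The implied constant depends only on $\gamma$ and the sizes of the answer sets (Raz, 1998).

Let $U_0$ be the set of clauses. The labels of a clause are its seven satisfying assignments. Let $W_0$ consist of the variables, with labels $\{0,1\}$, and a disjoint copy of $U_0$ whose vertices have one label each.

Join each clause to its three variables, with the natural projections. Also join it to the copies of its neighbors in an expander on $U_0$ with $\zeta^2\le\delta/2$, using constant maps. Repeat edges a bounded number of times so that the first kind makes up a fixed fraction $\lambda\in(0,\delta/2]$ of the edges at every clause.

The value is $1$ in the YES case and at most $1-\lambda\gamma_0/3$ in the NO case. For a mean-zero function $g$, splitting by the kind of $w$ gives
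$$\mathbb E\big[\mathbb E[g(u)\mid w]^2\big]\le(\lambda+\zeta^2)\,\mathbb E\,g^2\le\delta\,\mathbb E\,g^2 .$$
So the operator $g\mapsto\mathbb E[g(u)\mid w]$ has singular value $1$ on the constants, and all its other singular values are at most $\sqrt\delta$.

Now take the $r$-fold parallel repetition, with a constant $r$ large enough to bring the NO value down to $\delta$. The new operator is the $r$-th tensor power of the old one. Its singular values are products of the old ones, so (3) holds. Degrees and label sets remain bounded. ∎

### Proof of Lemma 5

Clipping the coordinates of $x$ to $[0,1]$ does not increase its distance to any $\mathbf 1_A$. Both conclusions pass to subfamilies. So we may assume that $x\in[0,1]^d$, and also that $x$ lies in some ball. Since $\theta^p\le\tau^p/2$, membership in $B_A$ implies
$$\sum_{s\in A}(1-x_s)^p+\sum_{s\notin A}x_s^p<F-1+\tau^p/2. \tag{10}$$
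In particular, $\|x\|_p^p\le2F$.

We use the inequality $(1-t)^p\ge1-pt$. If $x_s\le\tau$ for all $s\in A$, the first sum in (10) is at least $F(1-p\tau)=F-\frac12$, which is impossible. So every $A$ with $x\in B_A$ contains a coordinate at which $x$ exceeds $\tau$. If $x$ has only one such coordinate, then (i) holds.

Otherwise $x$ has at least two coordinates exceeding $\tau$. Both belong to
$$I=\{s:\ x_s>\tau^{p+1}\},$$
and $|I|\le C:=2F/\tau^{p(p+1)}$. Suppose $|A\cap I|\le1$. Then one of these two coordinates lies outside $A$, so the left side of (10) is at least
$$(F-1)(1-p\tau^{p+1})+\tau^p\ge F-1+\tau^p/2 .$$
Hence $x\notin B_A$, and (ii) holds. ∎

### Proof of Theorem 4

We run $R$ rounds and maintain a vector $\lambda^r\in[0,1]^n$. In round $r$, call the one-point attack with weights $\lambda^r_i/c_i$, and let $x_r$ be its answer. Define the affine function
$$\Psi_r(\lambda)=\sum_i(1-\lambda_i)+b\sum_{i:\,x_r\in B_i}\frac{\lambda_i}{c_i}.$$

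Let $O$ be the set of targets flipped by an optimal attack. For each $i\in O$, at least $c_i$ points of that attack lie in $B_i$. So one of its points covers weight at least $\frac1b\sum_{i\in O}\lambda_i^r$. It follows that
$$\Psi_r(\lambda^r)\ge\sum_{i\in O}(1-\lambda_i^r)+\beta\sum_{i\in O}\lambda_i^r\ge\beta\,\mathrm{OPT}.$$

Update $\lambda^r$ by projected online gradient descent (Zinkevich, 2003). On a convex domain of diameter $D$, with gradients of norm at most $\Gamma$, this method has average regret $O(D\Gamma/\sqrt R)$. Here $D=\sqrt n$ and $\Gamma=b\sqrt n$.

Let $z$ place mass $b/R$ at each of $x_1,\dots,x_R$. Then
$$\sum_i\min\Big(1,\frac{z(B_i)}{c_i}\Big)=\min_{\lambda\in[0,1]^n}\frac1R\sum_r\Psi_r(\lambda)\ \ge\ \beta\,\mathrm{OPT}-O\Big(\frac{bn}{\sqrt R}\Big).$$
Since $\mathrm{OPT}\ge1$, some $R=O((bn/(\varepsilon\beta))^2)$ makes the right side at least $(1-\varepsilon)\beta\,\mathrm{OPT}$.

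If $\max(k,b)$ is large enough in terms of $\varepsilon$, then Case 1 or Case 2 in the proof of Theorem 1(a) applies. Both cases accept any fractional solution. Rounding $z$ therefore gives expected score at least $(1-\varepsilon)^4\beta\alpha_K\,\mathrm{OPT}$. Rescale $\varepsilon$. ∎
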